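# The Min-Max Complexity of Distributed Nonconvex Optimization for Every Isotropic Noise Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Zhuang, Lei and Liao showed that local gradient clipping with periodic averaging has linear speedup on $(L_0,L_1)$-smooth objectives under bounded, isotropic, unimodal noise. We determine the best that any algorithm can do in this model in high dimension, separately for every isotropic noise law and up to absolute constants.

Give a stochastic gradient whose noise has length $\rho$ the weight $\epsilon^2/(\epsilon^2+\rho^2)$, and let $S_i$ be the weight that machine $i$ collects between two communications. With initial gap $\Delta$, the optimal number of rounds for finding an $\epsilon$-stationary point is
$$\Theta\left(1+\frac{\Delta(L_0+L_1\epsilon)/\epsilon^2}{\mathbb E\left[\max_iS_i+\min\{1,\sum_iS_i\}\right]}\right).$$
No moment of the noise is assumed. One algorithm attains this bound for all laws without knowing the law, and it is optimal even for every individual sequence of noise lengths.

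Under the assumptions of Liu et al., the optimal iteration complexity on $N$ machines can be $\Theta(1/(N\epsilon^3))$ while local clipping needs $\tilde\Omega(1/(N\epsilon^4))$ for every tuning. Local steps can also beat all minibatch methods and all single-machine methods by a factor that grows with $N$.

## 1 Introduction

Gradient clipping is a standard way to train models whose curvature grows with the gradient [2, 3]. Liu et al. [1] combined it with infrequent communication. In their algorithm CELGC, each of $N$ machines takes $I$ clipped steps and the models are then averaged. They assume that the noise has length at most $\sigma$ and a density that decreases with length, which makes it isotropic. Their bounds are $O(\Delta L_0\sigma^2/(N\epsilon^4))$ iterations and $O(\Delta L_0\sigma/\epsilon^3)$ rounds.

The iteration bound appears to match the lower bounds of [5, 17]. Those bounds, however, use noise that is aimed along a hidden direction of the objective. They do not say how hard a given isotropic law is, whether $\sigma$ is the right summary of it, or whether clipping makes good use of its symmetry. This leads to the following question.

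**For a given noise law, number of machines and communication interval, how many rounds are necessary, and can one algorithm achieve this number for all laws?**

We answer both parts for isotropic noise in high dimension. The contributions are as follows.

- We give a formula for the optimal number of rounds, with no logarithmic gap (Theorem 1). It depends on how often the noise is small. The variance and the upper tail play no direct role.
- We design an algorithm that attains the formula knowing only $\epsilon$ and $L_0+L_1\epsilon$. Its guarantee also covers anisotropic noise of logarithmic effective dimension, with lengths that depend on the machine, the iterate and the past (Theorem 2).
- We prove a matching lower bound for every sequence of noise lengths. It applies to all randomized algorithms, including those told the lengths in advance (Theorem 3).
- We show that CELGC is polynomially suboptimal under its own assumptions (Theorem 4 and Table 1).

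**Table 1.** Complexity for isotropic noise with length uniform on $[0,\sigma]$. Here $\epsilon\le L_0/L_1$ is small, $N\le\sigma/\epsilon$, and $I\asymp\sigma/(N\epsilon)$ as in [1].

| Algorithm | Iterations | Rounds |
|---|---|---|
| CELGC [1] | $O(\Delta L_0\sigma^2/(N\epsilon^4))$ | $O(\Delta L_0\sigma/\epsilon^3)$ |
| CELGC, any tuning (Theorem 4) | $\tilde\Omega(\Delta L_0\sigma^2/(N\epsilon^4))$ | $\tilde\Omega(\Delta L_0\sigma/\epsilon^3)$ |
| Algorithm 1 (Theorem 1) | $O(\Delta L_0\sigma/(N\epsilon^3))$ | $O(\Delta L_0/\epsilon^2)$ |
| Any algorithm (Theorem 1) | $\Omega(\Delta L_0\sigma/(N\epsilon^3))$ | $\Omega(\Delta L_0/\epsilon^2)$ |

## 2 Related Work

**Clipping and Relaxed Smoothness.** The analysis of clipping under $(L_0,L_1)$-smoothness began with [2, 3]. Distributed versions appear in [1] and, for heterogeneous data, in [4]. Liang and Luo [5] settled the single-machine complexity in the worst case over noise with a bounded moment. Armacki et al. [6] obtained optimal worst-case rates for decentralized clipping on smooth objectives. The use of symmetry to control the bias of clipping appears in [7]. Our bounds are for each law, rather than for the worst law in a class.

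**Adapting to the Noise.** Choosing a gradient nonlinearity to suit a known noise law goes back to Polyak and Tsypkin [8]. Zhang et al. [9] adapt to unknown noise levels of bounded total variation. They ask whether the gap to an algorithm that knows the levels can be closed, and whether the levels may depend on the iterate. Theorem 2 achieves both for the noise class of Assumption 1.

Our algorithm uses several existing ideas: Cauchy-type weights from robust statistics [11], the fact that noise scales can be read from distances in high dimension [10], norm tests for batch sizes [12], and following a leading worker [13].

**Lower Bounds.** Woodworth et al. [14] showed that, for convex problems with worst-case noise, the better of a minibatch method and a single-machine method is optimal up to logarithms. Patel et al. [15] study nonconvex intermittent communication under mean-squared smoothness. Drori and Shamir [18] prove lower bounds specific to SGD. We also recall a 2026 announcement by J. Jin of a worst-case $\epsilon^{-4}$ bound for almost surely bounded noise, and claim no priority for that special case.

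Our hard function starts from the chain of Carmon et al. [16], with components like those of [5] and the smooth indicator of the last active coordinate from [17]. Disabling a chain at points with a large orthogonal component is in the spirit of the wall function of Bubeck et al. [19].

## 3 Preliminaries, Notations and Problem Setup

**Preliminaries and Notations.** Norms are Euclidean or operator norms. The letters $c,C$ denote positive absolute constants that may change between occurrences. A point $x$ is $\epsilon$-stationary if $\|\nabla f(x)\|\le\epsilon$. For $L_0>0$ and $L_1\ge0$, put
$$L=L_0+L_1\epsilon,\qquad D=\Delta L/\epsilon^2 .$$

**Problem Setup.** In each of $R$ rounds, each of $N$ machines makes $I$ queries about the same function $f:\mathbb R^d\to\mathbb R$. Let $n=NIR$, and let $j=(r,i,k)$ denote query $k$ of machine $i$ in round $r$. The answer at the query point $x_j$ is
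$$g_j=\nabla f(x_j)+\rho_j\theta_j,\qquad \rho_j\ge0 .$$
As in [1], every query uses a fresh sample.

Write $j'\prec j$ if $j'$ belongs to an earlier round, or is an earlier query of the same machine in the same round. An algorithm chooses $x_j$ as a measurable function of a shared random seed and $(g_{j'})_{j'\prec j}$. Its output may depend on all answers.

Number the queries lexicographically in $(r,k,i)$. Let $(\mathcal F_j)$ be a filtration for which $x_j,\rho_j$ are $\mathcal F_{j-1}$-measurable and $\theta_j$ is $\mathcal F_j$-measurable.

**Assumption 1.**

(i) $f$ is $C^2$ and $\|\nabla^2f(x)\|\le L_0+L_1\|\nabla f(x)\|$ for all $x$.

(ii) $f(0)-\inf f\le\Delta$.

(iii) Given $\mathcal F_{j-1}$, the vectors $\theta_j$ and $-\theta_j$ have the same law, $\frac12\le\|\theta_j\|\le1$, and $\mathbb E[e^{\langle y,\theta_j\rangle}\mid\mathcal F_{j-1}]\le e^{\|y\|^2/(2\kappa)}$ for all $y$.

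**Definition 1 (isotropic noise).** The noise is *isotropic* if the $\theta_j$ are independent, uniform on the unit sphere, and independent of the lengths $\rho_j$. It has *radial law* $\nu$ if, in addition, the $\rho_j$ are independent with law $\nu$.

**Remark:** Isotropic noise satisfies (iii) with $\kappa=d$, and every rotation-invariant law has this form. In general, $\kappa$ is an effective dimension. For example, if $\theta=\sum_l\pm\sqrt{\lambda_l}\,e_l$ with independent signs, orthonormal $e_l$ and $\sum_l\lambda_l=1$, then $\kappa=1/\max_l\lambda_l$.

**Definition 2 (value of a round).** Put
$$w_j=\frac{\epsilon^2}{\epsilon^2+\rho_j^2},\qquad S_{r,i}=\sum_{k=1}^Iw_{r,i,k},\qquad S_r=\sum_{i=1}^NS_{r,i},$$
$$v_r=\max_iS_{r,i}+\min\{1,S_r\},\qquad V_r=v_1+\dots+v_r .$$

Up to constants, $v_r$ counts the descent steps that round $r$ can pay for. Its first term comes from the best machine working alone. Its second comes from pooling all machines for one step.

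## 4 Algorithm and Theoretical Analysis

### 4.1 Main Difficulty and the Algorithm Design

There are two difficulties. First, a sample should get weight about $\rho^{-2}$, but $\rho$ is unknown and may change at every query. Clipping gives a long sample weight about $\rho^{-1}$, which is too much. Second, the machine that made the most progress must be identified without function values.

We weight each sample by its own inverse squared length, and move only when the weighted mean is accurate. Every step then gives a guaranteed decrease, so the machines can be compared by counting steps.

A *buffer* is a set $B$ of queries made at one point $x$. It is stored through
$$W=\sum_{j\in B}\frac1{\epsilon^2+\|g_j\|^2},\qquad Z=\sum_{j\in B}\frac{g_j}{\epsilon^2+\|g_j\|^2},\qquad \hat g=Z/W .$$
The buffer *fires* if $\sqrt W(\epsilon+\|\hat g\|)\ge800$. The operation TEST does nothing unless the buffer fires. If it fires, there are two cases.

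- If $\|\hat g\|\le\epsilon/2$, TEST *certifies* $x$.
- Otherwise TEST takes the *step* $x\leftarrow x-\frac{\epsilon}{10L}\frac{\hat g}{\|\hat g\|}$ and empties the buffer.

**Algorithm 1 (Reweighted Local Descent).** Start with the shared point $0$ and an empty shared buffer. In each round:

1. Each machine copies the shared point and buffer.
2. Each machine repeats $I$ times: query its current point, add the answer to its buffer, and run TEST. A machine that certifies a point ignores its remaining answers. Let $m_i$ be the number of steps taken by machine $i$.
3. The machines communicate and apply the first applicable rule.
   - If some machine certified a point, return that point.
   - If $\max_im_i\ge1$, adopt the point of a machine with the largest $m_i$ and empty the shared buffer.
   - Otherwise add all $NI$ new answers to the shared buffer and run TEST on it. Return the shared point if it is certified.

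Each machine sends $O(d)$ numbers per round.

### 4.2 A Lemma for Self-Weighted Random Variables

As with the truncated gradients in [1], each weight depends on the sample it multiplies. The next lemma shows that this costs only a small relative bias.

**Lemma 1.** Suppose Assumption 1(iii) holds, and fix a nonempty, nonrandom set $B$ of queries. The following holds with probability at least $1-3ne^{-c\kappa}$. If all queries in $B$ were made at one point, with gradient $\mu$, then
$$\|\hat g-\mu\|\le\frac{40}{\sqrt W}+\frac{\|\mu\|}{20},\qquad \sum_{j\in B}w_j\le2W(\epsilon^2+\|\mu\|^2).\tag{1}$$

The proof is in Appendix B.

### 4.3 Main Results

**Theorem 1 (every isotropic law).** Let the noise be isotropic with any radial law $\nu$ on $[0,\infty)$, and let $\bar v=\mathbb Ev_1$. Suppose $D\ge C\log(2L/L_0)$. For all $N,I,R\ge1$:

(a) If $R\ge CD/\bar v$ and $d\ge C\log(2n)$, then for every $f$ satisfying (i) and (ii), Algorithm 1 returns an $\epsilon$-stationary point with probability at least $0.9$.

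(b) If $R\le cD/\bar v$ and $d\ge CnD^2\log(nD)$, then for every algorithm there is an $f$ satisfying (i) and (ii) on which its output is $\epsilon$-stationary with probability at most $0.1$.

**Remark:** The constants and dimension thresholds do not depend on $\nu$. In the regime $\epsilon=O(L_0/L_1)$ of [1], the condition on $D$ only asks that $D$ exceed a constant.

Theorem 1 follows from two statements about individual sequences of lengths. Let $\delta\in(0,1)$.

**Theorem 2 (upper bound).** Suppose Assumption 1 holds with $\kappa\ge C\log(2n/\delta)$. With probability at least $1-\delta$, any point returned by Algorithm 1 is $\epsilon$-stationary, and a point has been returned by the end of every round $r\le R$ with $V_r\ge C(1+D)$.

**Theorem 3 (lower bound).** Suppose $D\ge C\log(2L/L_0)$ and $d\ge CnD^2\log(nD/\delta)$. There is a distribution over functions satisfying (i) and (ii) with the following property. Under isotropic noise with any fixed lengths such that $V_R\le cD$, the output $\hat x$ of any algorithm satisfies $\|\nabla f(\hat x)\|\ge2\epsilon$ with probability at least $1-\delta$. The algorithm may know the lengths.

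The last result concerns CELGC. Its local update subtracts $\operatorname{clip}(g)=\min\{\eta,\gamma/\|g\|\}g$. We write $\bar x_t$ for the average of its models after $t$ iterations, with $\bar x_0=0$.

**Theorem 4 (clipping is suboptimal).** Let the noise be isotropic with $\nu$ uniform on $[0,\sigma]$, and put $q=\frac\epsilon\sigma\log\frac\sigma\epsilon$. Suppose $\sigma\ge C\epsilon$, $\Delta L_0\ge C\epsilon^2$ and $N\le c/q^2$. In every dimension there is a convex $L_0$-smooth $f$ satisfying (ii) such that, for all $\eta,\gamma>0$ and all $I$,
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(\bar x_t)\|\le\epsilon\quad\Longrightarrow\quad T\ge\frac{c\,\Delta L_0\sigma^2}{N\epsilon^4\log^2(\sigma/\epsilon)} .$$

### 4.4 Sketch of the Proof of Theorem 1

By Lemma 1, a buffer fires once its total weight exceeds a constant, and every step decreases $f$ by $\Omega(\epsilon^2/L)$. Counting steps gives Theorem 2 (Appendix C).

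The lower bound (Appendix D) hides a chain of directions $u_1,u_2,\dots$ that must be learned in order. Isotropic noise never erases the next direction, so a single answer is already slightly correlated with it. In the usual chain, an algorithm can try to advance by scaling such an answer up. We prevent this in three steps.

1. We switch off the last active link whenever the query has a large component orthogonal to the chain so far. To expose $u_{\ell+1}$, a query must then have constant *correlation* with $u_\ell$ after the earlier directions are removed. The switch creates no new stationary points.
2. We assign a level to each query using the values $v_r$. The queries it can see at its own level have small total weight.
3. We show that an answer of weight $w$ raises the attainable squared correlation by $O(w)$, plus a term that vanishes in high dimension. This step uses rotation invariance, since noise of fixed length has no density and rules out the usual divergence bounds.

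**Combining the two bounds.** We now deduce Theorem 1 from Theorems 2 and 3, taking $\delta=0.05$.

Let $X=\max_iS_{1,i}$, and let $X_j$ be its value when $w_j$ is replaced by $0$. Only the queries of one maximizing machine can have $X_j\ne X$, and $0\le X-X_j\le w_j\le1$. So $\sum_j(X-X_j)^2\le X$, and the Efron–Stein inequality gives $\operatorname{Var}X\le\mathbb EX$. The other term of $v_1$ lies in $[0,1]$, so $\operatorname{Var}v_1\le2\bar v$. Chebyshev's inequality gives
$$\Pr(V_R<R\bar v/2)\le8/(R\bar v),$$
and Theorem 2 yields (a).

For (b), Markov's inequality gives $V_R\le20R\bar v$ with probability at least $0.95$. Condition on the lengths and apply Theorem 3, whose distribution over $f$ does not depend on them. Averaging then gives one fixed $f$ with success probability at most $0.1$. ∎

## 5 Consequences

Let $p=\mathbb E[\epsilon^2/(\epsilon^2+\rho^2)]$ with $\rho\sim\nu$. Then
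$$Ip+\tfrac13\min\{1,NIp\}\ \le\ \bar v\ \le\ \min\{2NIp,\ 2Ip+1+\log N\}.\tag{2}$$
The lower bound uses $\mathbb E\min\{1,S_1\}\ge1-\mathbb Ee^{-S_1}\ge1-e^{-NIp/2}$. The upper bound uses $v_1\le2S_1$ and $e^{\mathbb EX}\le N\mathbb Ee^{S_{1,1}}\le Ne^{2Ip}$. Below, the hypotheses of Theorem 1 are in force and $D\ge\bar v$.

### 5.1 Effects of the Noise Law

By (2), the optimal total number of gradients is $\Theta(D/p)$. Thus the variance in the classical bound is replaced by the *harmonic mean* of $\epsilon^2+\rho^2$. Noise of length about $\sigma\ge\epsilon$ gives the familiar $D\sigma^2/\epsilon^2$.

If instead $\Pr(\rho\le s)=(s/\sigma)^\alpha$ on $[0,\sigma]$, for a fixed $0<\alpha<2$, then $p\asymp(\epsilon/\sigma)^\alpha$. The noise density is proportional to $\|\xi\|^{\alpha-d}$ on a ball, so it meets the assumptions of [1]. Every exponent of $1/\epsilon$ between $2$ and $4$ therefore occurs within that model. Table 1 is the case $\alpha=1$.

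### 5.2 Parallel Speedup

Linear speedup means $\bar v=\Omega(NIp)$. By (2), it holds when $NIp=O(1)$. Conversely, $(\mathbb EX)^2\le N\mathbb ES_{1,1}^2\le NIp+N(Ip)^2$, so
$$\frac{\bar v}{NIp}\le\frac1{NIp}+\sqrt{\frac1{NIp}+\frac1N}.$$
As $N$ grows, linear speedup is therefore possible exactly when $I=O(1/(Np))$.

### 5.3 When Local Steps Help

A minibatch method, whose queries do not depend on answers from the same round, is an algorithm with parameters $(NI,1)$. A single-machine method has parameters $(1,I)$. By (2), the better of the two is within a factor $O(1+\log N)$ of optimal for every $\nu$.

This factor cannot be replaced by a constant. Take $\nu$ uniform on $[0,\sigma]$, $I=\lceil\sigma/\epsilon\rceil$ and large $N\le I$. Both kinds of method need $\Omega(D)$ rounds.

Now split a machine's queries into $m\le I$ groups of size at least $I/(2m)$. Each group contains a length at most $\epsilon$ with probability at least $1/(4m)$. If $N\ge(4m)^m$, then with constant probability some machine has $S_{1,i}\ge m/2$. So Algorithm 1 needs only $O(D\log\log N/\log N)$ rounds.

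## 6 Conclusion

In the homogeneous model of [1], the values $v_r$ determine the complexity for every isotropic noise law and every sequence of noise lengths. Reweighting samples and following the most advanced machine attains it, while clipping and averaging can lose a polynomial factor.

The results are high-dimensional. The upper bound needs logarithmic effective dimension, and the lower bound needs polynomial dimension. Some condition of the first kind is necessary. For $d=1$, Gaussian noise has $p\asymp\epsilon/\sigma$, yet distinguishing $L_0x^2/2\pm2\epsilon x$ takes $\Omega(\sigma^2/\epsilon^2)$ samples.

We have not optimized the constants or tested the algorithm experimentally. Intermediate dimensions and heterogeneous data remain open.

# Appendix

Auxiliary notation is local to each appendix.

## A Useful Lemmas

**Lemma 2 (descent inequality, cf. [3]).** Under (i), if $L_1\|y-x\|\le1/10$, then
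$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+(L_0+L_1\|\nabla f(x)\|)\|y-x\|^2.$$

*Proof.* Parametrize the segment from $x$ to $y$ by length. Along it, $h=L_0+L_1\|\nabla f\|$ satisfies $h(t)\le h(0)+L_1\int_0^th$. Grönwall's inequality gives $h\le2h(0)$. Apply Taylor's formula. ∎

**Lemma 3.** Let $\zeta_1,\dots,\zeta_n$ be adapted vectors and let $b_j\ge0$ be predictable. Suppose $\|\zeta_j\|\le b_j$ and $\mathbb E[e^{\langle y,\zeta_j\rangle}\mid\mathcal F_{j-1}]\le e^{b_j^2\|y\|^2/(2\kappa)}$ for all $y$. Then, with probability at least $1-ne^{-\kappa/16}$,
$$\Big\|\sum_j\zeta_j\Big\|\le7\Big(\sum_jb_j^2\Big)^{1/2}.$$

*Proof.* Put $Q_j=\sum_{l\le j}b_l^2$. Fix $m$ and condition on $\mathcal F_{m-1}$, which determines $Q_m$. Suppose $Q_m>0$. Let $\zeta_l'=\zeta_l\mathbf 1\{Q_l\le2Q_m\}$ and $M_j=\sum_{l=m}^j\zeta'_l$. Then
$$\|M_j\|^2\le2Q_m+2\sum_{l=m}^j\langle M_{l-1},\zeta_l'\rangle .$$
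Stop the last sum at the first $j$ with $\|M_j\|^2>4Q_m$. Its increments are conditionally sub-Gaussian, with variance proxies totalling at most $8Q_m^2/\kappa$. If stopping occurs, the sum exceeds $Q_m$. This has probability at most $e^{-\kappa/16}$.

Suppose stopping occurs for no $m$. Let $m_1$ be the first index with $Q_{m_1}>0$, and let $m_{s+1}$ be the first with $Q_{m_{s+1}}>2Q_{m_s}$. The sum of the $\zeta_l$ over the block starting at $m_s$ has norm at most $2\sqrt{Q_{m_s}}$. These bounds total at most $2\sqrt{Q_n}/(1-2^{-1/2})\le7\sqrt{Q_n}$. ∎

**Lemma 4.** Let $\mathcal H$ be a compact group of orthogonal matrices. Suppose $(QU,Qg)$ has the law of $(U,g)$ for every $Q\in\mathcal H$. Then the conditional law of $U$ given $g$ has a version that is invariant under all $Q\in\mathcal H$ with $Qg=g$.

*Proof.* Let $\pi_g$ be a regular conditional law. For each $Q$, the kernel $(Q^{-1})_*\pi_{Qg}$ is another version. So is its Haar average $\bar\pi_g$, which satisfies $Q_*\bar\pi_g=\bar\pi_{Qg}$. ∎

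## B Proof of Lemma 1

For $j\in B$, write $\mu_j=\nabla f(x_j)$, $\xi_j=\rho_j\theta_j$, and
$$\hat w_j=\frac1{\epsilon^2+\|g_j\|^2},\qquad a_j=\epsilon^2+\|\mu_j\|^2+\|\xi_j\|^2,\qquad \bar a_j=\epsilon^2+\|\mu_j\|^2+\rho_j^2 .$$
Then $\bar a_j/4\le a_j\le\bar a_j$ and $1/\hat w_j=a_j+2\langle\mu_j,\xi_j\rangle\le2\bar a_j$. Since $w_j\le(\epsilon^2+\|\mu_j\|^2)/\bar a_j$, the second inequality in (1) follows.

For the first inequality, decompose
$$\hat w_j\xi_j=\frac{\xi_j}{a_j}-\frac{2\hat w_j\langle\mu_j,\xi_j\rangle}{a_j}\,\xi_j .\tag{3}$$
Except with probability $2ne^{-\kappa/12800}$, we have $|\langle\mu_j,\theta_j\rangle|\le\|\mu_j\|/80$ for all $j$. As $\rho_j\|\xi_j\|\le2a_j$, the last term of (3) then has norm at most $\hat w_j\|\mu_j\|/20$.

The first term of (3) is $\zeta_j=b_j\phi_j\theta_j$. Here $b_j=4\rho_j/\bar a_j$ is predictable, and $\phi_j=\bar a_j/(4a_j)\le1$ is an even function of $\theta_j$. Conditionally on $\mathcal F_{j-1}$, symmetry gives
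$$\mathbb Ee^{\langle y,\zeta_j\rangle}=\mathbb E\cosh(b_j\phi_j\langle y,\theta_j\rangle)\le\mathbb E\cosh(b_j\langle y,\theta_j\rangle)\le e^{b_j^2\|y\|^2/(2\kappa)} .$$
Also $b_j^2\le16/\bar a_j\le32\hat w_j$. Set $\zeta_j=0$ and $b_j=0$ outside $B$. Lemma 3 gives $\|\sum_j\zeta_j\|\le7\sqrt{32W}\le40\sqrt W$, except with probability $ne^{-\kappa/16}$.

If all $\mu_j$ equal $\mu$, then $Z-W\mu=\sum_{j\in B}\hat w_j\xi_j$. Summing (3) and dividing by $W$ proves (1). ∎

## C Proof of Theorem 2

Every tested buffer has one of three forms:

- consecutive queries of one machine within a round;
- all queries of some consecutive rounds;
- all queries of some consecutive rounds, followed by an initial segment of one machine's queries in the next round.

There are at most $3n^2$ such index sets. By Lemma 1 and a union bound, with probability at least $1-\delta$ the inequalities (1) hold at every call of TEST. We work on this event and write $e=\|\hat g-\mu\|$.

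**A buffer that fires is accurate.** Firing gives $40/\sqrt W\le(\epsilon+\|\hat g\|)/20$. Using $\|\mu\|\le\|\hat g\|+e$ in (1), we get
$$e\le(\epsilon+2\|\hat g\|)/19 .$$
If $\|\hat g\|\le\epsilon/2$, then $\|\mu\|<\epsilon$. So certified points are $\epsilon$-stationary.

Otherwise $e\le\|\hat g\|/4$. Hence $\langle\mu,\hat g/\|\hat g\|\rangle\ge\frac34\|\hat g\|$ and $L_0+L_1\|\mu\|\le2L\|\hat g\|/\epsilon$. By Lemma 2, the step decreases $f$ by at least
$$\Big(\frac34-\frac15\Big)\frac{\epsilon}{10L}\|\hat g\|\ge\frac{\epsilon^2}{40L}.\tag{4}$$

**A buffer that does not fire has bounded weight.** Here $\epsilon+\|\hat g\|<800/\sqrt W$. The first part of (1) gives $\epsilon+\|\mu\|<900/\sqrt W$. The second part then gives $\sum_{j\in B}w_j<A$, where $A=2\cdot900^2$.

**Counting.** Suppose nothing has been returned by the end of round $r$. Let $k_s$ be the number of steps by which the shared point advances in round $s$. This is $\max_im_i$ if that is positive, and otherwise it is $1$ or $0$ according to the pooled test. By (4), $\sum_{s\le r}k_s\le40D$.

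The steps of machine $i$ cut its queries in round $s$ into at most $m_i+1$ segments. A segment without its last query is empty or lies in a buffer that did not fire. So each segment has weight at most $A+1$. If $k_s\ge1$, this gives
$$v_s\le(A+1)(k_s+1)+1\le(2A+3)k_s .$$

The rounds with $k_s=0$ form at most $40D+1$ maximal runs. All queries of a run lie in one shared buffer that did not fire. Since $v_s\le2S_s$, each run contributes at most $2A$ to $V_r$.

Altogether $V_r\le40(4A+3)D+2A$, which proves the theorem. ∎

## D Proof of Theorem 3

### D.1 The Hard Function

Fix a smooth nondecreasing $\Psi$ that equals $0$ on $(-\infty,\frac12]$ and $1$ on $[1,\infty)$. Let $\Phi(y)=5(1+\tanh y)$. Then $0<\Phi<10$, $\Phi(1)>8$ and $0<\Phi'\le5$. Also $\Phi'>2$ on $[-1,1]$ and $\Phi'<1$ on $[2,\infty)$.

Let $U=(u_1,\dots,u_T)$ be orthonormal. Put $y_t=\langle u_t,x\rangle$ and $y_0=1$. Let $P_t$ be the projection onto $\{u_1,\dots,u_t\}^\perp$, with $P_0$ the identity. For constants $a,b\ge1$ and $1\le t<T$, define
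$$\Sigma_t=\sum_{s>t}\Psi(4y_s),\qquad E_t=\Psi(y_t)\,\big(1-\Psi(\Sigma_t)\big)\,\Psi\Big(\frac{\|P_tx\|^2}{a^2}\Big)\,\big(\Phi(y_{t+1})-\Phi(0)\big),$$
$$H_0=\sum_{t=1}^T\Psi(y_{t-1})\Phi(y_t),\qquad H=H_0-\sum_{t=1}^{T-1}E_t,$$
$$\chi=1-\Psi\Big(\frac{\|x\|^2}{b^2T}\Big),\qquad F=\frac{\|x\|^2}2-\chi H .$$
The term $E_t$ switches off the link from $u_t$ to $u_{t+1}$.

For $1\le\ell<T$, call $x$ *$\ell$-blind* if
$$|y_\ell|\le\frac{\|P_{\ell-1}x\|}{4a}\qquad\text{and}\qquad|y_s|\le\frac{\|x\|}{10b\sqrt T}\quad\text{for all }s>\ell .\tag{5}$$

**Lemma 5.** There are absolute constants $a,b,\beta_0\ge1$ such that:

(a) $\|\nabla^2F\|\le C$ and $F\ge-10T$ everywhere, and $\|\nabla F\|\le C\sqrt T$ wherever $F\le0$.

(b) If $\|\nabla F(x)\|<1$, then $F(x)\le-5T$.

(c) If $x$ is $\ell$-blind, then $F(x)\ge-10(\ell+1)$, and for some $|\beta|\le\beta_0$,
$$\nabla F(x)\in\beta u_\ell+\operatorname{span}(x,u_1,\dots,u_{\ell-1}).$$

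*Proof.* (a) The function $E_t$ vanishes outside the closed set
$$\mathcal K_t=\{x:\ y_t\ge\tfrac12,\ \ y_s\le\tfrac14\text{ for all }s>t,\ \ \|P_tx\|^2\ge a^2/2\}.$$
These sets are pairwise disjoint.

Each of the four factors of $E_t$ has bounded value, gradient and Hessian, uniformly in $T$ and $a\ge1$. Only the second factor needs comment. Its derivatives vanish unless $\Sigma_t\le1$. Since $\Psi\ge0$, we have $\Psi'^2\le2\|\Psi''\|_\infty\Psi$, and so $\|\nabla\Sigma_t\|^2\le C\Sigma_t$. The Hessian of $\Sigma_t$ is diagonal in the $u_s$ with bounded entries. Hence $\|\nabla E_t\|$ and $\|\nabla^2E_t\|$ are at most a constant $C_0$ independent of $a$.

The Hessian of $H_0$ is tridiagonal with bounded entries, and $\|\nabla H_0\|\le C\sqrt T$. Each difference $\Psi(y_t)\Phi(y_{t+1})-E_t$ equals $\Psi(y_t)$ times a convex combination of $\Phi(y_{t+1})$ and $\Phi(0)$. Therefore
$$0\le H\le10\big(1+\#\{1\le t<T:y_t>\tfrac12\}\big)\le10T.\tag{6}$$
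Also $\|\nabla\chi\|\le C/\sqrt T$ and $\|\nabla^2\chi\|\le C/T$. It follows that $\|\nabla^2F\|\le C$ and $\|\nabla(\chi H)\|\le C_1\sqrt T$, with constants independent of $a,b\ge1$. If $F\le0$, then $\|x\|^2\le20T$. This proves (a).

Now fix $a=2(C_0+6)$ and $b=2(C_1+1)$.

(b) Let $\|\nabla F(x)\|<1$. Then $\|x\|<(C_1+1)\sqrt T$, so $\chi=1$ near $x$.

If $x\in\mathcal K_t$, then $P_t\nabla H_0=\Psi(y_t)\Phi'(y_{t+1})u_{t+1}$. This gives $\|P_t\nabla F\|\ge a/\sqrt2-5-C_0\ge1$, a contradiction. So $F=\|x\|^2/2-H_0$ near $x$.

If some $y_t<1$, take the first such $t$. Then $\langle\nabla F,u_t\rangle\le y_t-\Phi'(y_t)\le-1$, again a contradiction. So all $y_t\ge1$, and
$$\nabla F=P_Tx+\sum_t\big(y_t-\Phi'(y_t)\big)u_t .$$
Thus $\|P_Tx\|<1$ and all $y_t<2$. Hence $F\le\frac12+2T-8T\le-5T$.

(c) If $\|x\|>b\sqrt T$, then $F=\|x\|^2/2$ near $x$ and the claim is clear.

Otherwise $y_s<1/8$ for all $s>\ell$, and (6) gives the bound on $F$. If $y_\ell\ge1/2$, then (5) gives $\|P_{\ell-1}x\|\ge2a$ and $\|P_\ell x\|^2\ge\frac{15}{16}\|P_{\ell-1}x\|^2>a^2$. So either $y_\ell<1/2$ or $\|P_\ell x\|>a$. In both cases, near $x$,
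$$H=\sum_{t=1}^{\ell}\Psi(y_{t-1})\Phi(y_t)+\Psi(y_\ell)\Phi(0)-\sum_{t<\ell}E_t,$$
and the sums $\Sigma_t$ involve only indices $s\le\ell$.

Substitute $\|P_tx\|^2=\|x\|^2-\sum_{s\le t}y_s^2$. This expresses $F$ locally as a smooth function of $(\|x\|^2,y_1,\dots,y_\ell)$. For $t<\ell$, the substitution does not involve $y_\ell$. The partial derivative in $y_\ell$ therefore comes from two chain terms and at most one $E_t$, and each contribution is bounded by an absolute constant. The chain rule gives (c). ∎

### D.2 Scaling to the Relaxed Smoothness Class

Let $K\ge2$ be an integer, chosen below. We define $T$ and a function $G$ in two cases.

*Case $L_1\epsilon\le L_0$.* Take $T=5K$ and $G=F$. Then $\|\nabla^2G\|\le C_2$. Since $F(0)=-5$, we have $G(0)-\inf G\le50K$.

*Case $L_1\epsilon>L_0$.* Take $T=25K^2$ and $G=\varphi\circ F$, where $\varphi(0)=0$ and
$$\varphi'(z)=\exp\Big(-\frac1{\sqrt T}\int_z^\infty\Psi(-s-20K)\,ds\Big).$$
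Then $\varphi'=1$ on $[-20K,\infty)$, $0\le\varphi''\le\varphi'/\sqrt T$, and $\varphi'\le e^{-20K}$ on $(-\infty,-5T]$. Also
$$G(0)-\inf G\le\int_{-\infty}^0\varphi'\le20K+1+\sqrt T\le50K.$$
Since $\varphi''(F)=0$ where $F>0$, Lemma 5(a) gives $\|\nabla^2G\|\le C\varphi'(F)(1+\|\nabla F\|)$. Lemma 5(b) gives $\varphi'(F)\le e^{-20K}+\|\nabla G\|$. After enlarging $C_2$,
$$\|\nabla^2G\|\le C_2\big(e^{-20K}+\|\nabla G\|\big).$$

In both cases, set
$$K=\lfloor D/(400C_2)\rfloor,\qquad\lambda=4C_2\epsilon/L,\qquad f(x)=2\epsilon\lambda\,G(x/\lambda).$$
The hypothesis on $D$ ensures $K\ge2$ and $Le^{-20K}\le L_0$. The gap of $f$ is at most $100\epsilon\lambda K\le\Delta$. In the first case, $\|\nabla^2f\|\le L/2\le L_0$. In the second,
$$\|\nabla^2f\|\le\frac L2e^{-20K}+\frac L{4\epsilon}\|\nabla f\|\le L_0+L_1\|\nabla f\| .$$
So $f$ satisfies (i) and (ii).

If $x$ is $\ell$-blind with $\ell\le K$, then $F(x)\ge-20K>-5T$. Hence
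$$\nabla G(x)=\nabla F(x)\qquad\text{and}\qquad\|\nabla f(\lambda x)\|\ge2\epsilon .\tag{7}$$

From now on, divide query points by $\lambda$ and answers by $2\epsilon$. The answers become $g_j=\nabla G(x_j)+\tilde\rho_j\theta_j$, where $\tilde\rho_j=\rho_j/(2\epsilon)$. If $w_j\le1/2$, then $\tilde\rho_j^{-2}\le8w_j$.

### D.3 Levels

Treat the output as an extra query $(R+1,1,1)$. Let $\omega=1/(8192a^2\beta_0^2)$ and $V_0=0$. For $j=(r,i,k)$, put
$$\tau_j=V_{r-1}+\sum_{l<k}w_{r,i,l},\qquad\ell_j=1+\lfloor\tau_j/\omega\rfloor .$$
If the constant in $V_R\le cD$ is small enough, then $\ell_j\le K$ for all $j$.

**Lemma 6.** If $j'\prec j$, then $\ell_{j'}\le\ell_j$. Moreover, the queries $j'\prec j$ with $\ell_{j'}=\ell_j$ have total weight less than $\omega$.

*Proof.* The first claim follows from $v_r\ge S_{r,i}$.

For the second, let $j'=(r',i',k')$ be the earliest such query, if there is one. Then $\tau_j-\tau_{j'}<\omega$. If $r'=r$, this difference is the total weight in question. If $r'<r$, then $\tau_{j'}\le V_{r'-1}+\max_hS_{r',h}$, and so
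$$\omega>\tau_j-\tau_{j'}\ge\sum_{s=r'}^{r-1}\min\{1,S_s\}+\sum_{l<k}w_{r,i,l}.$$
As $\omega<1$, each minimum equals $S_s$. The right side is then the total weight of all predecessors of $j$ from round $r'$ onward. ∎

### D.4 Main Proof of Theorem 3

Draw $U$ uniformly among orthonormal frames, and write $G_U$ for the resulting function. By conditioning on the seed, assume that the algorithm is deterministic. By (7), it suffices to show that, with probability at least $1-\delta$, every $x_j$ is $\ell_j$-blind.

Fix a query $j$ and an index $t\le T$. List the predecessors of $j$ in order as $j_1,\dots,j_m$, and put $j_{m+1}=j$. Because $\prec$ is transitive, $x_{j_s}$ is a function of $g_{j_1},\dots,g_{j_{s-1}}$. Let $\mathcal G_s$ be the $\sigma$-field generated by these answers and $u_1,\dots,u_{t-1}$. Define
$$A_s=\operatorname{span}(u_1,\dots,u_{t-1},x_{j_1},g_{j_1},\dots,x_{j_{s-1}},g_{j_{s-1}}),\qquad A_s'=A_s+\operatorname{span}(x_{j_s}).$$
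These spaces have dimension at most $T+2n+1\le d/2$. Let $\Pi_s$ be the projection onto $(A_s')^\perp$.

**Invariance.** Given $\mathcal G_s$, the law of $U$ is invariant under the orthogonal maps that fix $A_s$ pointwise.

This is clear for $s=1$. Assume it for $s$ and condition on $\mathcal G_s$. If $Q$ fixes $A'_s$ pointwise, then $\nabla G_{QU}(x_{j_s})=Q\nabla G_U(x_{j_s})$. The vector $\theta_{j_s}$ is uniform and independent of $(U,\mathcal G_s)$. So $(QU,Qg_{j_s})$ has the law of $(U,g_{j_s})$, and Lemma 4 gives the claim for $s+1$.

**The good event.** Define $\eta>0$ by
$$33(n+1)\eta^2=\min\Big\{\frac1{32a^2},\ \frac1{100b^2T}\Big\}.$$
Require that the following inner products have absolute value at most $\eta$, for all $j,t,s$:

1. that of $u_t$ with a unit vector spanning $A_s'\cap A_s^\perp$, if this space is nonzero;
2. for $s\le m$, that of $\theta_{j_s}$ with $\Pi_su_t$, and with each vector of a $\mathcal G_s$-measurable orthonormal basis of $A'_s$.

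For the first, invariance shows that the component of $u_t$ in $A_s^\perp$ is conditionally rotation invariant. It has norm at most $1$, and $\dim A_s^\perp\ge d/2$. For the second, $\theta_{j_s}$ is independent of the other vector. So each requirement fails with probability at most $2e^{-d\eta^2/4}$.

The number of requirements is polynomial in $nT$. Since $\eta^{-2}=O(nT)$ and $T=O(D^2)$, the hypothesis on $d$ makes all of them hold with probability at least $1-\delta$. On this event,
$$\|\Pi_s\theta_{j_s}\|^2\ge1-(T+2n+1)\eta^2\ge\tfrac14 .$$

**Induction over the queries.** Work on the good event, and suppose every $x_{j'}$ with $j'\prec j$ is $\ell_{j'}$-blind. Fix $t\ge\ell_j$. We track the squared norm of the projection of $u_t$ along the chain
$$A_1\subseteq A_1'\subseteq A_2\subseteq\dots\subseteq A'_{m+1}.$$
It starts at $0$. From $A_s$ to $A_s'$ it grows by at most $\eta^2$. From $A'_s$ to $A_{s+1}$ it grows by
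$$\Gamma_s=\langle u_t,\Pi_sg_{j_s}\rangle^2/\|\Pi_sg_{j_s}\|^2,$$
read as $0$ if $\Pi_sg_{j_s}=0$. By Lemma 6, there are two cases.

*Case $\ell_{j_s}<t$.* Lemma 5(c) and (7) give $\nabla G(x_{j_s})\in A_s'$. So $\Pi_sg_{j_s}=\tilde\rho_{j_s}\Pi_s\theta_{j_s}$ and $\Gamma_s\le4\eta^2$.

*Case $\ell_{j_s}=t=\ell_j$.* Now $\Pi_sg_{j_s}=\beta\,\Pi_su_t+\tilde\rho_{j_s}\Pi_s\theta_{j_s}$ with $|\beta|\le\beta_0$. Lemma 6 gives $w_{j_s}<\omega$, so $\tilde\rho_{j_s}\ge4\beta_0$ and $\|\Pi_sg_{j_s}\|\ge\tilde\rho_{j_s}/4$. Therefore
$$\Gamma_s\le\frac{16(\beta_0+\tilde\rho_{j_s}\eta)^2}{\tilde\rho_{j_s}^2}\le256\beta_0^2w_{j_s}+32\eta^2 .$$

Sum these increments and use Lemma 6. The projection of $u_t$ onto $A'_{m+1}$ has squared norm at most
$$33(n+1)\eta^2+256\beta_0^2\omega\,\mathbf 1\{t=\ell_j\}.$$
This is at most $1/(16a^2)$ for $t=\ell_j$, and at most $1/(100b^2T)$ for $t>\ell_j$.

Finally, $P_{t-1}x_j\in A'_{m+1}$ and $\langle u_t,x_j\rangle=\langle u_t,P_{t-1}x_j\rangle$. The Cauchy–Schwarz inequality gives (5), so $x_j$ is $\ell_j$-blind. This completes the induction. ∎

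## E Proof of Theorem 4

Let $M\ge4$ be an absolute constant, chosen below. Put $b=M\epsilon/L_0$ and $h(z)=\sqrt{b^2+\|z\|^2}$. Take
$$f(x)=M\epsilon\,h(x-x_*),\qquad\|x_*\|=\Delta/(M\epsilon).$$
This function is convex, $L_0$-smooth and $M\epsilon$-Lipschitz, and it satisfies (ii). The constants in the hypotheses are chosen after $M$, so we may assume $\|x_*\|\ge2b$ and $\sigma\ge4M\epsilon$.

Let $z_t=\bar x_t-x_*$. The gradient norm is at least $M\epsilon/2$ when $\|z_t\|\ge b$. The assumed accuracy therefore forces
$$T\ge M/2,\qquad\sum_{t<T}\Pr(\|z_t\|\le b)\ge T/2 .\tag{8}$$

**One clipped sample.** Let $s=\min\{\eta\sigma,\gamma\}$, $\|\mu\|\le M\epsilon$ and $Y=\operatorname{clip}(\mu+\rho\theta)$. Then $\|Y\|\le2s$. When $\rho\ge\sigma/2$ we have $\|Y\|\ge s/4$, so $\mathbb E\|Y\|^2\ge s^2/32$.

By symmetry, $\mathbb E\operatorname{clip}(\rho\theta)=0$. If $\rho\ge2M\epsilon$, then on the segment from $\rho\theta$ to $\mu+\rho\theta$ the map $\operatorname{clip}$ has Lipschitz constant at most $\min\{\eta,2\gamma/\rho\}\le2s/\rho$. For smaller $\rho$, the two clipped vectors differ by at most $4s$. Integrating over $\rho$ gives
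$$\|\mathbb EY\|\le10Msq .$$
For $q$ small enough, it follows that $\mathbb E\|Y-\mathbb EY\|^2\ge s^2/64$.

**The averaged iterate.** Averaging the models does not change $\bar x_t$. So for any $I$,
$$z_{t+1}=z_t-m_t-\zeta_t,\qquad\|m_t\|\le10Msq .$$
Here $\zeta_t$ is the average of $N$ conditionally independent centered vectors, each of norm at most $4s$. Conditionally on the past,
$$\frac{s^2}{64N}\le\mathbb E\|\zeta_t\|^2\le\frac{4s^2}N,\qquad\mathbb E\|\zeta_t\|^4\le\frac{Cs^4}{N^2}.$$
By the Paley–Zygmund inequality, $\|\zeta_t\|\ge s/(12\sqrt N)$ with conditional probability at least an absolute constant.

Put $\Lambda=s\sqrt{T/N}$ and $X=10Mq\sqrt{NT}$. The drift totals at most $X\Lambda$, and the $\zeta_t$ are martingale differences. Hence
$$\mathbb E\|z_t-z_0\|\le(X+2)\Lambda\qquad\text{for }t\le T.\tag{9}$$
By (8), some $t$ has $\Pr(\|z_t\|\le b)\ge1/2$. Therefore
$$(X+2)\Lambda\ge\|x_*\|/4.\tag{10}$$

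**Staying near the minimizer.** The function $h$ is convex and $1$-Lipschitz. On the ball of radius $2b$, the eigenvalues of its Hessian are at least $1/(12b)$. So the quantity $h(z+y)-h(z)-\langle\nabla h(z),y\rangle$ is always nonnegative, and for $\|z\|\le b$ it is at least $\frac1{24}\min\{\|y\|^2/b,\|y\|\}$.

Apply this with $y=-\zeta_t$, sum over $t$, and use (8). For an absolute $c_1>0$ independent of $M$,
$$\mathbb Eh(z_T)-h(z_0)\ge-X\Lambda+c_1\min\{\Lambda^2/b,\ \Lambda\sqrt T\}.$$
By (9), the left side is at most $(X+2)\Lambda$. Hence
$$c_1\min\{\Lambda/b,\sqrt T\}\le2X+2.$$

Choose $M$ with $c_1\sqrt{M/2}>4$. Then choose the constant in $N\le c/q^2$ so that $20Mq\sqrt N\le c_1/2$. By (8), these choices give $2X+2<c_1\sqrt T$, and so $\Lambda\le2b(X+1)/c_1$. Combining this with (10),
$$(X+2)^2\ge\frac{c_1\|x_*\|}{8b}=\frac{c_1\Delta L_0}{8M^2\epsilon^2}.$$
Since $\Delta L_0\ge C\epsilon^2$, we conclude that $q^2NT\ge c\,\Delta L_0/\epsilon^2$. This is the stated bound on $T$. ∎
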